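# A Sharp Lower Bound on the Degeneracy of Lattice-Free Simplices with a Unique Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey showed that a maximal lattice-free triangle has a unique minimal lifting exactly when one of its sides contains two integer points. We determine how this requirement grows with the number of rows. For a maximal lattice-free simplex in $\mathbb R^n$, let $d_i$ be the dimension of the affine hull of the integer points on its $i$-th facet. We prove that a unique lifting forces $d_0+\dots+d_n\ge n(n-1)/2$. The bound is attained for every $n$, and only by iterated pyramids over the unit interval. It follows that the simplices with a unique lifting form a set of dimension exactly $(n-1)(n+2)/2$, whereas all maximal lattice-free simplices form a set of dimension $n^2-1$.

The proof also shows that uniqueness of the lifting depends only on the set of integer points in the simplex. It extends to the fill-in procedure: for almost every maximal lattice-free simplex, at least $n-1$ integer variables must be lifted before the fill-in inequality can be minimal.

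## 1 Introduction

Dey and Wolsey [10, 11] studied how to strengthen two-row intersection cuts when some nonbasic variables are integer. With $n\ge2$ rows, the underlying system is

$$f+\sum_{u\in\mathbb R^n}u\,\lambda(u)+\sum_{w\in\mathbb R^n}w\,\sigma(w)\in\mathbb Z^n,\qquad \lambda(u)\in\mathbb Z_+,\quad \sigma(w)\in\mathbb R_+, \tag{1}$$

where $\lambda$ and $\sigma$ have finite support. A maximal lattice-free convex set $P$ with $f$ in its interior supplies the coefficients of the continuous variables, through the gauge $\pi$ of $P-f$. If there is only one undominated way to assign coefficients to the integer variables, then $P$ is said to have a *unique lifting*. Proposition 1 and Theorems 3–5 of [10], together with the criterion for uniqueness recalled in Sect. 2, can be combined as follows.

**Theorem 1 (Dey and Wolsey [10]).** *A maximal lattice-free triangle has a unique lifting if and only if one of its closed sides contains at least two integer points.* □

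Maximal lattice-free triangles have three free parameters, and a unique lifting costs one of them. For the remaining triangles, Dey and Wolsey give a condition under which a minimal inequality results from lifting one variable and then applying the fill-in procedure. Our goal is to find how far these conclusions extend to simplices in $\mathbb R^n$.

Basu et al. [4] characterized unique lifting by a covering property. Basu, Cornuéjols and Köppe [6] treated simplices with exactly one integer point in the relative interior of each facet. Such a simplex has a unique lifting if and only if it is unimodularly equivalent to $\operatorname{conv}\{0,ne^1,\dots,ne^n\}$. They also treated a class in which one facet has more points and all integer points lie on two adjacent lattice hyperplanes. Averkov and Basu [1] extended these characterizations to pyramids and gave general constructions that preserve unique lifting. Basu, Dey and Paat [7] studied when lifting one variable determines all other coefficients. The characterizations in [6] restrict the number of integer points on the facets. The bounds below need no such restriction.

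Let $P$ be a maximal lattice-free simplex with facets $F_0,\dots,F_n$, and put

$$d_i=\dim\operatorname{aff}(F_i\cap\mathbb Z^n),\qquad r_i=\operatorname{rank}\{z\in\mathbb Z^n: z\text{ is parallel to }F_i\}.$$

Thus $0\le d_i\le r_i\le n-1$. Our main result is that, if $P$ has a unique lifting, then

$$\sum_{i\in T}d_i\ \ge\ \frac{(|T|-1)(|T|-2)}2\qquad\text{for every nonempty }T\subseteq\{0,\dots,n\}. \tag{2}$$

For $n=2$ this is the necessity in Theorem 1. For general $n$, the first characterization in [6] implies $\sum_i d_i\ge1$, while (2) gives the optimal bound $n(n-1)/2$.

In Sect. 2 we express minimality of a fill-in function in terms of unions of orthants. In Sect. 3 we prove that unique lifting of a simplex depends only on $P\cap\mathbb Z^n$. In Sect. 4 we relate the integer points on two facets to the directions of the faces of $P$. In Sect. 5 we prove (2), and we show that a minimal fill-in from $k$ variables forces $\sum_i r_i\ge n(n-1-k)/2$. In Sect. 6 we analyze the case of equality and count parameters. We conclude in Sect. 7.

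## 2 Preliminaries

Inequalities between vectors are componentwise, and $x<x'$ means strict inequality in every component. The all-ones vector is $\mathbf 1$. Two polytopes are *equivalent* if an affine map preserving $\mathbb Z^n$ takes one to the other.

A convex set is *lattice-free* if its interior contains no integer point. A full-dimensional lattice-free polytope is maximal if and only if each facet has an integer point in its relative interior. In that case $\pi$ is minimal for (1) with $\lambda=0$; see [5].

**Definition 1 (Johnson [13]).** *A pair $(\phi,\pi)$ of nonnegative functions on $\mathbb R^n$ is valid if $\sum_u\phi(u)\lambda(u)+\sum_w\pi(w)\sigma(w)\ge1$ for every solution of (1). It is minimal if no other valid pair is pointwise less than or equal to it.* □

By Johnson's theorem [13, Theorem 6.1], every minimal pair satisfies

$$\phi(u)+\phi(-f-u)=1\qquad\forall u\in\mathbb R^n. \tag{3}$$

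**Definition 2 (Fill-in, after [10, 13]).** *For $G\in\mathbb R^{n\times k}$ and $V\in\mathbb R^k_+$, let*

$$\phi^{G,V}(u)=\inf\{V^{\top}y+\pi(u-Gy+z): z\in\mathbb Z^n,\ y\in\mathbb Z^k_+\}. \tag{4}$$

*We say that $P$ has a minimal fill-in from $k$ variables if $(\phi^{G,V},\pi)$ is valid and minimal for some $f\in\operatorname{int}P$ and some $G$ and $V$.* □

In [10] the columns of $G$ generate a finite group modulo $\mathbb Z^n$. We allow arbitrary columns. For $k=0$, formula (4) gives the trivial lifting $\phi^0$, and $(\phi^0,\pi)$ is always valid. It is minimal if and only if $P$ has a unique lifting, and this property does not depend on $f$ [1, Proposition 1.2 and Theorem 3.6].

We next pass to the space of right-hand sides, as is customary in the study of Scarf's complex of lattice-free simplices [2, 3]. Following Conforti, Cornuéjols and Zambelli [9], we give each lifted variable its own coordinate. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subseteq\mathbb R^{n+k}$.

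**Definition 3.** *Fix a finite set $Y\subseteq\mathbb Z^k$ containing $0$, and let $S=\mathbb Z^n\times Y$. A system is a pair $(C,b)$, where $C=[A\ B]$ has rows $C_0,\dots,C_n\in\mathbb R^{n+k}$ and the base $\{z\in\mathbb R^n:Az\le b\}$ is an $n$-dimensional simplex. Define*

$$Z=\{p\in S+S: Cp\le b\},\qquad Z_i=\{p\in Z: C_ip=b_i\},\qquad M=\bigcup_{s\in S}\,(Cs+\mathbb R^{n+1}_+).$$

*The system is free if $Z=\bigcup_i Z_i$. It is complete if $M\cup(b-M)=\mathbb R^{n+1}$.* □

Since the base is a simplex, any $n$ rows of $A$ are linearly independent, and a strictly positive combination of all rows is zero. Hence, for each $x$, only finitely many $s\in S$ satisfy $Cs\le x$, and so $M$ is closed. Likewise $Z$ is finite. Completeness is a continuous analogue of the symmetry of a numerical semigroup; Herzog [12] treats the three-generator case, which parallels Theorem 1.

**Proposition 1.** *Let $P=\{z:Az\le b\}$ be a maximal lattice-free simplex, described by $n+1$ inequalities.*

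1. *If $P$ has a minimal fill-in from $k$ variables, then $P$ is the base of a free and complete system for some finite $Y\subseteq\mathbb Z^k$.*
2. *$P$ has a unique lifting if and only if the free system $(A,b)$, with $k=0$, is complete.*

*Proof.* Scaling rows by positive numbers affects neither freeness nor completeness. So we may assume that $b=\mathbf 1+Af$ and $\pi(w)=\max_iA_iw$.

For (1.), we first show that $y$ can be restricted in (4) to a finite set $Y\ni0$. If $V_j>0$, then $y_j$ can be bounded, because $\phi^{G,V}\le\phi^0$ and $\phi^0$ is bounded.

Suppose that $V_j=0$, and let $u^j$ be column $j$ of $G$. By validity, $\operatorname{int}P$ misses $\mathbb Z^n-\mathbb Z_+u^j$, and therefore also its closure. This closure is a subgroup of $\mathbb R^n$, since a closed subsemigroup of a torus is a group. If $u^j$ were not rational, the subgroup would contain a line $\ell$ through $0$. Then $P+\ell$ would be lattice-free, contradicting the maximality of $P$. So $u^j$ is rational, and $y_j$ can be reduced modulo a common denominator of its entries. This gives $Y$, and the infimum in (4) is attained on $S=\mathbb Z^n\times Y$.

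Put $C=[A\ \ \mathbf 1V^{\top}-AG]$ and $x(u,\tau)=\tau\mathbf 1-Au$. The map $(u,\tau)\mapsto x(u,\tau)$ is a linear bijection onto $\mathbb R^{n+1}$, and

$$x(u,\tau)\in M\iff\phi^{G,V}(u)\le\tau,\qquad b-x(u,\tau)=x(-f-u,1-\tau). \tag{5}$$

Thus (3) implies completeness. A point $p=(z,y)\in S+S$ with $Cp<b$ would satisfy $V^{\top}y+\pi(z-f-Gy)<1$. Since $\phi^{G,V}(u^j)\le V_j$ for all $j$, this contradicts validity. Hence the system is free.

This also proves the forward implication in (2.). Conversely, completeness and (5) give $\phi^0(u)+\phi^0(-f-u)\le1$ for all $u$. Let $(\phi',\pi')\le(\phi^0,\pi)$ be valid. Then $\pi'=\pi$, and

$$\phi'(u)\ge1-\phi'(-f-u)\ge1-\phi^0(-f-u)\ge\phi^0(u).$$

So $(\phi^0,\pi)$ is minimal. □

## 3 Simplices with the Same Integer Points

We begin by rewriting completeness as a covering of $\mathbb R^n$ whose intersection pattern can be read from $Z$. Let $\Gamma=M\cap(b-M)$. This set is the union of the boxes

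$$R_{s,t}=\{x: Cs\le x\le b-Ct\},\qquad s,t\in S,\quad s+t\in Z.$$

Define the linear map $\operatorname{pr}:\mathbb R^{n+1}\to\mathbb R^n$ by $x\in A\operatorname{pr}(x)+\mathbb R\mathbf 1$, and let $Q_{s,t}=\operatorname{pr}(R_{s,t})$. For $z\in\mathbb Z^n$ we have $Q_{s+z,t-z}=Q_{s,t}+z$. So the sets $Q_{s,t}$ form a locally finite family, consisting of the integer translates of finitely many polytopes.

**Proposition 2.** *For a free system the following hold.*

1. *The system is complete if and only if every line with direction $\mathbf 1$ meets $\Gamma$, that is, if and only if the polytopes $Q_{s,t}$ cover $\mathbb R^n$.*
2. *Finitely many polytopes $Q_{s^\alpha,t^\alpha}$ have a common point if and only if $s^\alpha+t^\beta\in Z$ for all $\alpha,\beta$.*

*Proof.* A line with direction $\mathbf 1$ meets both of the closed sets $M$ and $b-M$. If they cover the line, they intersect on it. Conversely, if $x\in\Gamma$, then $x+\tau\mathbf 1$ lies in $M$ for $\tau\ge0$ and in $b-M$ for $\tau\le0$. This proves (1.).

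If $x,x'\in\Gamma$ and $x<x'$, then $Cs\le x<x'\le b-Ct$ for some $s,t\in S$, which contradicts freeness. Hence $\operatorname{pr}$ is injective on $\Gamma$, and the polytopes have a common point exactly when the boxes do. The boxes do exactly when $Cs^\alpha\le b-Ct^\beta$ for all $\alpha,\beta$. □

We use the nerve theorem [8, Theorem 10.6]: if a finite simplicial complex is a union of subcomplexes whose nonempty intersections are all contractible, then it is homotopy equivalent to the nerve of this family.

**Proposition 3.** *Suppose that two free systems have the same sets $S$ and $Z$. If one is complete, then so is the other.*

*Proof.* Choose an integer $L$ larger than twice the diameter of every polytope $Q_{s,t}$ of either system. Map the polytopes to the torus $\mathbb R^n/L\mathbb Z^n$. For each system this gives a finite family, indexed by the pairs $(s,t)$ with $s+t\in Z$, modulo the vectors $(Lz,-Lz)$ with $z\in\mathbb Z^n$.

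By the choice of $L$, every nonempty intersection of members of one family is the homeomorphic image of a convex polytope. By Proposition 2, a subfamily has a common point if and only if its indices have representatives with $s^\alpha+t^\beta\in Z$ for all $\alpha,\beta$. Therefore the two families have the same nerve.

Triangulate the torus so that all members of both families are subcomplexes. By the nerve theorem, the two unions are homotopy equivalent. If the first system is complete, its union is the whole torus, so the second union has nonzero $n$-th homology. A nonzero $n$-cycle in a triangulated $n$-torus uses every $n$-simplex. Hence the second union is also the whole torus, and the second system is complete. □

Propositions 1 and 3 give the main result of this section.

**Theorem 2.** *Let $P$ and $P'$ be maximal lattice-free simplices in $\mathbb R^n$ with $P\cap\mathbb Z^n=P'\cap\mathbb Z^n$. Then $P$ has a unique lifting if and only if $P'$ does.* □

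## 4 Integer Points on Two Facets

In this section and in Proposition 6, $(C,b)$ is a free and complete system whose base $P$ is maximal lattice-free. In particular, each $Z_i$ contains a point of $\mathbb Z^n$. Let $W_i$ be the linear span of the differences of points of $Z_i$. Define $W_{ij}$ in the same way from $Z_i\cup Z_j$. For nonempty $J\subseteq\{0,\dots,n\}$, put

$$E(J)=\{w\in\mathbb R^n: A_lw=0\ \ \forall l\notin J\}.$$

If $v^i$ is the vertex of $P$ opposite $F_i$, then $E(J)$ is spanned by the vectors $v^i-v^j$ with $i,j\in J$. Thus $\dim E(J)=|J|-1$, and

$$E(J\cup J')=E(J)+E(J')\qquad\text{if }J\cap J'\ne\emptyset. \tag{6}$$

In Construction 1 of [10], the integer points on two sides of a triangle are joined by a segment parallel to the third side. The next proposition shows that a version of this configuration is necessary in every dimension, for every pair of facets.

**Proposition 4.** *For all $i\ne j$, we have $E(\{i,j\})\subseteq W_{ij}$.*

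*Proof.* For each $l\ne i,j$, choose a number $\theta_l$ outside the countable set $\{C_ls,\ b_l-C_ls:s\in S\}$. Let $\Pi$ be the plane $\{x:x_l=\theta_l\ \forall l\ne i,j\}$. We follow the curve $\Gamma\cap\Pi$ to infinity.

1. The rows $A_l$ with $l\ne i,j$ are linearly independent. So some $z\in\mathbb Z^n$ satisfies $A_lz\le\min\{\theta_l,b_l-\theta_l\}$ for all these $l$. Consequently, for every $\tau\in\mathbb R$, the line $\{x\in\Pi:x_i-x_j=\tau\}$ meets both $M$ and $b-M$. By completeness it contains a point $x(\tau)\in\Gamma$.

2. No two points $x,x'\in\Gamma\cap\Pi$ satisfy both $x_i<x'_i$ and $x_j<x'_j$. Otherwise, take $s,t\in S$ with $Cs\le x$ and $Ct\le b-x'$. The choice of the $\theta_l$ then gives $C(s+t)<b$, which contradicts freeness. It follows that $x(\tau)$ is unique and that $\|x(\tau)-x(\tau')\|_1=|\tau-\tau'|$.

3. Let $S(\tau)=\{s\in S:Cs\le x(\tau)\}$, and choose $t(\tau)\in S$ with $Ct(\tau)\le b-x(\tau)$. For $s\in S(\tau)$, the point $s+t(\tau)$ lies in $Z$ but in no $Z_l$ with $l\ne i,j$. By freeness it lies in $Z_i\cup Z_j$. Hence the nonempty set $S(\tau)$ lies in a single coset of $W_{ij}$.

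4. Only finitely many $s\in S$ satisfy $Cs\le x(\tau)+\mathbf 1$. By continuity, $S(\tau')\subseteq S(\tau)$ for all $\tau'$ near $\tau$. The coset in Step 3 is therefore locally constant, and hence constant. Choosing $s(\tau)\in S(\tau)$, we obtain $s(\tau)-s(0)\in W_{ij}$ for all $\tau$.

5. We have $0\le x(\tau)-Cs(\tau)\le b-C(s(\tau)+t(\tau))$. The right side is bounded because $Z$ is finite. As $\tau\to\infty$, the numbers $C_ls(\tau)$ with $l\ne i,j$ therefore stay bounded, while $(C_i-C_j)s(\tau)\to\infty$. The last $k$ coordinates of $s(\tau)$ stay in the finite set $Y$.

Any limit point of $(s(\tau)-s(0))/\|s(\tau)-s(0)\|$ as $\tau\to\infty$ is thus a unit vector in $W_{ij}\cap E(\{i,j\})$. Since $E(\{i,j\})$ is a line, the result follows. □

Proposition 3 allows us to rotate the facets about their integer points and apply Proposition 4 again. This enlarges the edge to a face. Say that a nonempty set $J\subseteq T$ is *closed in $T$* if $E(J)\subseteq W_l$ for every $l\in T\setminus J$.

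**Proposition 5.** *Let $i,j$ be distinct elements of $T\subseteq\{0,\dots,n\}$. Then there is a set $J$, closed in $T$, with $i,j\in J$ and $E(J)\subseteq W_{ij}$.*

*Proof.* Call $(C',b')$ a *tilt* if $C'_lp=b'_l$ for all $l$ and all $p\in Z_l$. For $(C',b')$ near $(C,b)$, the points $p\in S+S$ with $C'p\le b'$ lie in a fixed finite set. Strict inequalities at these points, in either direction, persist under small perturbations. So every tilt sufficiently near $(C,b)$ is a free system with the same sets $Z,Z_0,\dots,Z_n$, and its base is maximal lattice-free. By Proposition 3 it is complete. Write $E'(J)$ for its subspaces.

Choose an inclusion-maximal $J\subseteq T$ that contains $i,j$ and satisfies $E'(J)\subseteq W_{ij}$ for all tilts sufficiently near $(C,b)$. Such a set exists, because $\{i,j\}$ qualifies by Proposition 4.

Suppose that $E(J)\not\subseteq W_l$ for some $l\in T\setminus J$. Choose a linear functional $h$ that vanishes on $W_l$ but not on $E(J)$. For every sufficiently near tilt $(C',b')$, it does not vanish on $E'(J)$ either. Add $\varepsilon h$ to $C'_l$ and $\varepsilon h(p)$ to $b'_l$, where $p\in Z_l$. For small $\varepsilon\ne0$ this gives another near tilt, with subspaces $E''$.

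The spaces $E'(J)$ and $E''(J)$ are distinct hyperplanes of $E'(J\cup\{l\})$, and both lie in $W_{ij}$. Hence $E'(J\cup\{l\})\subseteq W_{ij}$. This contradicts the maximality of $J$, so $J$ is closed in $T$. □

## 5 Integer Points on Several Facets: The Lower Bound

We now combine the conditions on pairs of facets. Let $U_i=W_i\cap\mathbb R^n$. We first note that

$$\dim\big((W_{ij}\cap\mathbb R^n)/(U_i+U_j)\big)\le k+1. \tag{7}$$

Indeed, $W_{ij}=W_i+W_j+\mathbb R(z^i-z^j)$ for any $z^i\in Z_i\cap\mathbb Z^n$ and $z^j\in Z_j\cap\mathbb Z^n$. The last summand lies in $\mathbb R^n$ and accounts for at most one dimension. Next consider the pairs $(w,w')\in W_i\times W_j$ with $w+w'\in\mathbb R^n$. The map that sends such a pair to the last $k$ coordinates of $w$ has kernel $U_i\times U_j$. So $U_i+U_j$ has codimension at most $k$ in $(W_i+W_j)\cap\mathbb R^n$, which proves (7).

Put $q(a)=a(a-1-k)/2$, so that $q(a+a')=q(a)+q(a')+aa'$. The subspace $K$ and the term $\mu$ in the next statement are needed for the induction.

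**Proposition 6.** *Let $T\subseteq\{0,\dots,n\}$ be nonempty, and let $K$ be a subspace of $\bigcap_{i\in T}U_i$. Then*

$$\sum_{i\in T}\dim(U_i/K)\ \ge\ q(|T|-1)+\mu(T,K),\qquad \mu(T,K):=\min_{i\in T}\ \dim\frac{U_i+E(T)}{K+E(T)}. \tag{8}$$

*If $k=0$, $|T|\ge2$ and equality holds, then there is $l\in T$ such that $E(T\setminus\{l\})\subseteq W_l$ and equality holds for $(T\setminus\{l\},K)$.*

*Proof.* For $|T|=1$ the two sides are equal. Let $|T|\ge2$, write $\mu=\mu(T,K)$, and use induction on $|T|$.

1. *Partitioning $T$.* Singletons are closed in $T$. So we can partition $T$ into closed sets $J_1,\dots,J_m$ with $m\ge2$ as small as possible. Put $g_\alpha=|J_\alpha|-1$, $g=\sum_\alpha g_\alpha=|T|-m$, and
$$K_\alpha=K+\sum_{\beta\ne\alpha}E(J_\beta),\qquad N=K+\sum_\beta E(J_\beta).$$
The injective map $A$ sends $E(J)$ to vectors supported on $J$, and it sends $K$ to vectors supported outside $T$. Hence these sums are direct, and so is $K+E(T)$. Therefore
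$$\dim(K_\alpha/K)=g-g_\alpha,\qquad\dim\big((K+E(T))/N\big)=m-1.$$

2. *Applying the induction.* Since the parts are closed, $K_\alpha\subseteq U_i$ for all $i\in J_\alpha$. Let
$$\mu_\alpha=\mu(J_\alpha,K_\alpha)=\min_{i\in J_\alpha}\dim\big((U_i+N)/N\big).$$
Since $N\subseteq K+E(T)$, we have $\mu_\alpha\ge\mu$. With $\nu=\sum_{\alpha<\beta}g_\alpha g_\beta$, the induction hypothesis gives
$$\begin{aligned}\sum_{i\in T}\dim(U_i/K)&\ge\sum_\alpha\big[q(g_\alpha)+\mu_\alpha+(g_\alpha+1)(g-g_\alpha)\big]\\&=q(|T|-1)+\nu+\sum_\alpha\mu_\alpha-q(m-1).\end{aligned} \tag{9}$$
The equality uses $\sum_\alpha(g_\alpha+1)(g-g_\alpha)=2\nu+(m-1)g$ and $q(|T|-1)=\sum_\alpha q(g_\alpha)+\nu+(m-1)g+q(m-1)$. It remains to show that $\sum_\alpha\mu_\alpha\ge q(m-1)+\mu$.

3. *Comparing two parts.* Let $\alpha\ne\beta$, and choose $i\in J_\alpha$ and $j\in J_\beta$ attaining $\mu_\alpha$ and $\mu_\beta$. Take $J$ from Proposition 5. By (6), the union of $J$ and the parts that it meets is closed in $T$. If $J$ missed some part, merging the parts that it meets would contradict the minimality of $m$. So $J$ meets every part, and (6) gives $E(T)\subseteq(W_{ij}\cap\mathbb R^n)+N$. Using (7), we obtain
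$$\mu+m-1\ \le\ \dim\frac{U_i+E(T)}{N}\ \le\ \dim\frac{(W_{ij}\cap\mathbb R^n)+N}{N}\ \le\ \mu_\alpha+\mu_\beta+k+1.$$

4. *Summing.* If $m<k+2$, then $q(m-1)\le0$, and $\mu_\alpha\ge\mu\ge0$ suffices. If $m\ge k+2$, averaging Step 3 over all pairs gives
$$\sum_\alpha\mu_\alpha\ \ge\ \frac m2\,(m-2-k+\mu)\ \ge\ q(m-1)+\mu. \tag{10}$$
This proves (8).

5. *Equality.* For $k=0$, the last inequality in (10) is strict when $m\ge3$. So equality in (8) forces $m=2$, $\nu=0$, and equality for both parts in (9). One part is then a singleton $\{l\}$. The other is $T\setminus\{l\}$, which is closed in $T$ and has $K_\alpha=K$. □

We can now prove the main results. For $k=0$ we have $Z_i=F_i\cap\mathbb Z^n$ and $\dim U_i=d_i$. Propositions 1 and 6, with $K=0$, give the following.

**Theorem 3.** *If a maximal lattice-free simplex in $\mathbb R^n$ has a unique lifting, then (2) holds. In particular,*

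$$d_0+d_1+\dots+d_n\ \ge\ \frac{n(n-1)}2, \tag{11}$$

*and at most two facets contain only one integer point.* □

For general $k$, the space $U_i$ is an intersection of rational subspaces and is parallel to $F_i$. Hence $\dim U_i\le r_i$, and the same two propositions give a bound for the fill-in procedure.

**Theorem 4.** *If a maximal lattice-free simplex in $\mathbb R^n$ has a minimal fill-in from $k$ variables, then*

$$r_0+r_1+\dots+r_n\ \ge\ \frac{n(n-1-k)}2.$$

*In particular, if no facet is parallel to a nonzero integer vector, then $k\ge n-1$.* □

## 6 Simplices Attaining the Bound

We start from the pyramid construction of Averkov and Basu [1, Sect. 5], written in terms of inequalities. The fact that it preserves unique lifting is due to them, and we include a short verification. What is new is that it attains (11) and that no other simplex with a unique lifting does.

**Construction 1.** The only *tower* in $\mathbb R^1$ is $\{z_1:-z_1\le0,\ z_1\le1\}$. Given a tower $P'=\{z'\in\mathbb R^{n-1}:A'z'\le b'\}$ and a nonzero vector $c\in\mathbb R^n_+$, the set

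$$P=\{(z',z_n): A'z'+c\,z_n\le b'+c,\ \ -z_n\le0\} \tag{12}$$

is a tower in $\mathbb R^n$. It is a simplex with a facet in $z_n=0$, and its section at $z_n=1$ is $P'$. For $n=2$ and $c>0$, it is a triangle with several integer points in the relative interior of one side. □

**Proposition 7.** *Every tower is maximal lattice-free and has a unique lifting. For almost every choice of the vectors $c$, we have $(d_0,\dots,d_n)=(0,0,1,2,\dots,n-1)$.*

*Proof.* For $n=1$ only completeness needs checking. Given $(x_0,x_1)$, let $m=\lceil-x_0\rceil$. If $m\le x_1$, the integer $m$ shows that $x\in M$. Otherwise the integer $1-m$ shows that $b-x\in M$.

Now let $n\ge2$ and use induction. An interior integer point of $P$ would have $z_n\ge1$ and hence $A'z'<b'$, which is impossible. The facets $F_0,\dots,F_{n-1}$ inherit integer points in their relative interiors from $P'$. For the last facet, choose $l$ with $c_l>0$ and an integer point $z'$ in the relative interior of facet $l$ of $P'$. Then $(z',0)$ is in the relative interior of $F_n$. So $P$ is maximal lattice-free.

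Given $x=(x',x_n)$, let $m=\lceil-x_n\rceil$, and apply the completeness of $P'$ to $x'-mc$. We obtain an integer vector $z'$ with $A'z'\le x'-mc$ or $A'z'\le b'-x'+mc$. In the first case, the point $(z',m)$ shows that $x\in M$. In the second, the point $(z',1-m)$ shows that $b-x\in M$. So $P$ has a unique lifting by Proposition 1.

For $l<n$, an integer point of $F_l$ with $z_n\ne1$ forces $c_l=(b'_l-A'_lz')/(z_n-1)$. Thus, outside countably many values of each $c_l$, the numbers $d_0,\dots,d_{n-1}$ are those of $P'$. If these are $0,0,1,\dots,n-2$, then (11) gives $d_n=n-1$. □

These towers satisfy (2) with equality for all the sets $T=\{0,\dots,l\}$ simultaneously.

**Theorem 5.** *If a maximal lattice-free simplex $P\subseteq\mathbb R^n$ has a unique lifting and satisfies (11) with equality, then $P$ is equivalent to a tower. After renumbering the facets, $(d_0,\dots,d_n)=(0,0,1,\dots,n-1)$.*

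*Proof.* A maximal lattice-free interval is equivalent to $[0,1]$. Let $n\ge2$ and use induction.

1. Equality holds in (8) for $T=\{0,\dots,n\}$ and $K=0$. Apply the last part of Proposition 6 repeatedly. After renumbering, $E(\{0,\dots,l-1\})\subseteq W_l$ for $l=1,\dots,n$. The dimensions on the left already sum to $n(n-1)/2$. So these inclusions are equalities and $W_0=0$, which gives the values of the $d_i$.

2. Since $d_n=n-1$, we may assume that $F_n$ is defined by $z_n\ge0$. For $1\le l<n$, the space $W_{0l}$ has dimension at most $d_0+d_l+1=l$. By Proposition 4 it contains $W_l+E(\{0,l\})=E(\{0,\dots,l\})$. It therefore equals this space, which is parallel to $F_n$. Thus $Z_0\cup\dots\cup Z_{n-1}$ lies in one hyperplane $z_n=h$. Since $F_0$ has an integer point in its relative interior, $h\ge1$.

3. We show that $h=1$. If $Q_{s,t}$ meets $Q_{\tilde s,\tilde t}$, then $s+t$ and $\tilde s+t$ lie in $Z$, and so $s_n\equiv\tilde s_n\pmod h$. These polytopes form a locally finite closed cover of the connected space $\mathbb R^n$. Hence the residue of $s_n$ is the same for all of them. Every $s\in\mathbb Z^n$ occurs as an index, so $h=1$.

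4. Write $P$ in the form (12), for now without a sign condition on $c$. The section $P'$ at $z_n=1$ is a maximal lattice-free simplex. The integer points on its facets are $Z_0,\dots,Z_{n-1}$, and their dimensions sum to $(n-1)(n-2)/2$.

5. We show that $(A',b')$ is complete. For any $x'\in\mathbb R^n$, the line $\{(x'+\tau\mathbf 1,\frac12):\tau\in\mathbb R\}$ meets both $M$ and $b-M$. So it contains a point $(x'',\frac12)$ of some box $R_{s,t}$, where $s=(s',s_n)$ and $t=(t',t_n)$. The last row gives $s_n\ge0$ and $t_n\ge1$, while $s+t\in Z$ gives $s_n+t_n\le1$. Therefore $s_n=0$ and $t_n=1$, and the other rows read $A's'\le x''\le b'-A't'$. Proposition 2 now gives completeness. By induction we may assume that $P'$ is a tower.

6. Let $\varepsilon>0$. No integer vector $t'$ satisfies $A't'\le b'-c-\varepsilon\mathbf 1$, since $(t',2)$ would then be interior to $P$. By Step 5, some integer vector $s'$ satisfies $A's'\le c+\varepsilon\mathbf 1$. The set $M$ of $P'$ is closed, so we can choose $s'$ with $A's'\le c$. The change of variables $z'\mapsto z'+(z_n-1)s'$ fixes $P'$ and replaces $c$ by $c-A's'\ge0$. This vector is nonzero because $P$ is bounded. Hence $P$ is equivalent to a tower. □

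*Example 1.* The choices $c=(\frac12,\frac12)$ and $c=(\frac14,\frac14,\frac14)$ give the tower

$$-4z_1+2z_2+z_3\le3,\qquad4z_1+2z_2+z_3\le7,\qquad-4z_2+z_3\le1,\qquad z_3\ge0.$$

Its integer points are $\{0,1\}^3$. Its facets contain $1,1,2,4$ of them, and $(d_0,\dots,d_3)=(0,0,1,2)$. Now replace the last inequality by $z_3\ge\varepsilon z_1$, with $\varepsilon>0$ small. The new tetrahedron is maximal lattice-free, and two of its facets have two integer points in their relative interiors. But $\sum_id_i=2$, so by Theorem 3 its lifting is not unique. □

Finally, we count parameters. Represent a simplex by the unit normals and right-hand sides of its facets, and let dimension mean Hausdorff dimension in this space.

**Theorem 6.** *Let $n\ge2$.*

1. *The maximal lattice-free simplices in $\mathbb R^n$ form a set of dimension $n^2-1$.*
2. *Those with a unique lifting form a set of dimension exactly $(n-1)(n+2)/2$.*
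3. *Those with a minimal fill-in from $k$ variables form a set of dimension at most $(n-1)(n+2)/2+kn/2$. In particular, outside a set of $(n^2-1)$-dimensional measure zero, no fill-in from fewer than $n-1$ variables is minimal.*

*Proof.* For each facet, record one of its integer points and the span of the integer vectors parallel to it. There are countably many possible records. Given the record, facet $i$ is determined by a unit normal in a sphere of dimension $n-1-r_i$. So the simplices with this record lie in a smooth manifold of dimension $n^2-1-\sum_ir_i$. Together with Theorem 4, this proves all the upper bounds. The bound in (3.) is smaller than $n^2-1$ when $k<n-1$.

For the lower bound in (1.), fix the normals $A$ of any simplex, and a right-hand side $b^0$ that gives a lattice-free simplex. The vectors $b\ge b^0$ that give lattice-free simplices form a compact set. For a maximal such $b$, each facet has an integer point in its relative interior, since otherwise it could be moved outward. Thus the normals of maximal lattice-free simplices fill an open subset of a product of $n+1$ spheres of dimension $n-1$.

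For the lower bound in (2.), the towers with all vectors $c>0$ have $2+3+\dots+n=(n-1)(n+2)/2$ parameters. In each of their inequalities the first nonzero coefficient is $\pm1$, and the later coefficients are the parameters themselves. So these towers form a smoothly embedded family of that dimension, and Proposition 7 applies. □

## 7 Conclusion

For triangles, a unique lifting costs one free parameter. We proved that for simplices in $\mathbb R^n$ it costs exactly $n(n-1)/2$, and that only towers attain the underlying bound (11). Thus no construction of simplices with a unique lifting can have more parameters than the iterated pyramid construction. We also proved that, from three rows on, filling in after a single lifted variable fails to give a minimal inequality for almost every maximal lattice-free simplex.

We do not know whether the bound $k\ge n-1$ in Theorem 4 is attained when $n\ge3$. The restriction to simplices is essential for (2): the cross-polytope $\{z:\sum_i|z_i-\frac12|\le\frac n2\}$ has a unique lifting and only one integer point on each facet. It would be interesting to know whether polytopes with a unique lifting and arbitrarily many facets also have only $O(n^2)$ free parameters.

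## References

[1] G. Averkov and A. Basu. Lifting properties of maximal lattice-free polyhedra. *Mathematical Programming*, 154:81–111, 2015. Numbering as in arXiv:1404.7421.

[2] I. Bárány, R. Howe, and H. E. Scarf. The complex of maximal lattice free simplices. *Mathematical Programming*, 66:273–281, 1994.

[3] I. Bárány and H. E. Scarf. Matrices with identical sets of neighbors. *Mathematics of Operations Research*, 23:863–873, 1998.

[4] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli. Unique lifting of integer variables in minimal inequalities. *Mathematical Programming*, 141:561–576, 2013.

[5] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. *Mathematics of Operations Research*, 35:704–720, 2010.

[6] A. Basu, G. Cornuéjols, and M. Köppe. Unique minimal liftings for simplicial polytopes. *Mathematics of Operations Research*, 37:346–355, 2012.

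[7] A. Basu, S. S. Dey, and J. Paat. Nonunique lifting of integer variables in minimal inequalities. *SIAM Journal on Discrete Mathematics*, 33:755–783, 2019.

[8] A. Björner. Topological methods. In *Handbook of Combinatorics*, pages 1819–1872. Elsevier, 1995.

[9] M. Conforti, G. Cornuéjols, and G. Zambelli. A geometric perspective on lifting. *Operations Research*, 59:569–577, 2011.

[10] S. S. Dey and L. A. Wolsey. Lifting integer variables in minimal inequalities corresponding to lattice-free triangles. In *Integer Programming and Combinatorial Optimization*, LNCS 5035, pages 463–475. Springer, 2008.

[11] S. S. Dey and L. A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming*, 124:143–174, 2010.

[12] J. Herzog. Generators and relations of abelian semigroups and semigroup rings. *Manuscripta Mathematica*, 3:175–193, 1970.

[13] E. L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2:137–179, 1974.
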